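\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Att}{\mathrm{Att}}

\title{Depth Does Not Replace Order:\\ An Exponential Hierarchy for Smooth Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-attention lets tokens interact in pairs. Linear attention and Deep Sets replace the pairs by a global sum, while higher-order attention couples three or more tokens. It has remained open whether additional layers can make up for a lower order of interaction. We answer this question for smooth permutation-equivariant networks on $n$ tokens of dimension $d$. For every fixed $k$, a network of order $k$ needs $2^{\Omega(\min(n,d))}$ sums to compute one softmax head of order $k+1$, whatever its depth and the size of its feed-forward layers. For holomorphic networks, the same bound holds for approximating an explicit polynomial to constant error. Such a bound was previously known only for $k=1$ and one pooling layer. For real Transformers of constant depth, we obtain a separation at inverse-polynomial error. The proofs write every hidden channel as a Sumformer and treat its power sums as free variables. We also show that the hierarchy collapses for approximation by ReLU networks of unrestricted depth.
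\end{abstract}

\section{Introduction}

Architectures for sets and sequences differ in how many tokens may interact at once. Deep Sets \cite{zaheer} and the Performer \cite{performer} add up features of single tokens. The Transformer \cite{vaswani} scores all pairs. Simplicial and higher-order attention \cite{clift,sht} score triples or longer tuples. We call this number the \emph{order} of the architecture.

Each further order multiplies the cost of a layer by the sequence length, whereas a further layer only adds to the total cost. One would therefore like to trade order for depth. This is plausible, since two pairwise layers already produce terms that involve three tokens.

Two lines of work suggest that the trade fails. Zweig and Bruna \cite{zb} separated the orders one and two exponentially for holomorphic networks with a single pooling layer. They left open what happens with stacked equivariant layers and with non-analytic activations. Sanford, Hsu and Telgarsky \cite{sht} separated the orders two and three for a single attention layer, and conjectured that more layers do not close the gap.

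This paper settles the question for smooth equivariant networks, at every order and every depth. Our starting point is the Sumformer of Alberti, Dern, Thesing and Kutyniok \cite{sumformer}. To prove universality, they express an equivariant polynomial through one token and the multisymmetric power sums of the sequence. We apply this representation to the hidden channels of a network and obtain lower bounds from it.

\subsection{Summary of contributions}

We attach a \emph{formal Sumformer} to every smooth equivariant network (Sec.~\ref{sec:formal}). Its terms of degree $k$ in the power sums describe how $k+1$ tokens interact. For a network of order $k$, we show that a large family of these terms lies in an ideal with few generators. The depth does not enter this count.

It follows that one softmax head of order $k+1$ requires exponentially many sums of order $k$ (Sec.~\ref{sec:exact}). In particular, no smooth Transformer of polynomial size without positional encoding computes third-order attention.

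For holomorphic networks, the separation holds at constant error (Sec.~\ref{sec:holo}). This extends the theorem of \cite{zb} from one pooling layer to any depth and from $k=1$ to every $k$. It also raises the exponent from $\min(\sqrt n,d)$ to $\min(n,d)$.

For real inputs, we prove a separation at inverse-polynomial error against Transformers of constant depth with polynomially bounded weights (Sec.~\ref{sec:real}).

Finally, some restriction of this kind is necessary. A ReLU Sumformer approximates every efficiently computable Lipschitz equivariant function at polynomial size (Sec.~\ref{sec:relu}).

\subsection{Related work}

The closest result is that of Zweig and Bruna \cite{zb}. They give a sum over pairs for which holomorphic Deep Sets need latent dimension exponential in $\min(\sqrt n,d)$. Their proof expands in power sums and bounds the rank of the quadratic part. Our interaction tensor is a higher-order version of that quadratic part.

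Lower bounds that compare pairwise with higher-order attention appear in \cite{sht,strassenatt,polyatt}. They concern one layer. The multi-layer bound of \cite{cpw} uses causal masking. The communication bounds for multi-layer kernel attention in \cite{sht2} cannot exceed the length of the input. We know of no earlier separation between the orders two and three that holds at every depth.

For real continuous maps, a polynomial latent dimension suffices for Deep Sets \cite{amir,wang}, and polynomial lower bounds are proved in \cite{syed}. These results do not bound the size of the readout. Siegel et al.\ \cite{siegel} show that equivariant architectures match unconstrained networks in the worst case over H\"older classes. Theorem~\ref{thm:relu} makes this comparison function by function.

Lower bounds for symmetric arithmetic circuits \cite{dw,dps} are related in spirit. They permute both the rows and the columns of the input, while we permute only the rows.

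We borrow three further ideas. The observation that one factor of a product has at most half the degree is used as in Croot, Lev and Pach \cite{clp}. Passing to a common zero of a few forms follows Kumar \cite{kumar}. Our count is linear in the number of sums because of reverse differentiation \cite{bs}.

\section{Preliminaries}

We first fix the attention heads that serve as targets. We then define the class of networks to which the lower bounds apply, and recall the Sumformer.

A sequence is $X=[x_1,\dots,x_n]$ with tokens in $[-1,1]^d$ or, in the complex case, in $\D^d$, where $\D$ is the open unit disc. Our functions return one number per token. Such a function $F$ is \emph{equivariant} if permuting the tokens permutes the outputs in the same way. It is then determined by its first output $F_1$, which is symmetric in $x_2,\dots,x_n$.

\subsection{Higher-Order Attention}

A softmax head of order $k+1$ \cite{sht} scores a query token against a $k$-tuple of tokens. The score is the sum of the entries of the entrywise product $\odot$ of one query vector and $k$ key vectors. The value of the tuple is the entrywise product of $k$ value vectors. We only need a head whose weight matrices are coordinate projections.

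\begin{definition}[Target Head]
Write $x=(u,y)$, where $u$ is the first coordinate. For $J=(j_1,\dots,j_k)\in[n]^k$, let $y_J=y_{j_1}\odot\dots\odot y_{j_k}$ and $u_J=u_{j_1}\cdots u_{j_k}$. We set
\[
\Att^{(k+1)}_i(X)=\frac{\sum_J \exp(y_i^\top y_J)\,u_J}{\sum_J\exp(y_i^\top y_J)}.
\]
\end{definition}

For $k=1$ this is an ordinary self-attention head.

\subsection{Networks of Order $k$}

\begin{definition}[Network of Order $k$]\label{def:net}
Let $k\ge1$ and $\ell=\max(1,k-1)$. A \emph{network of order $k$ with $s$ sums} starts from $H_i^0=x_i$. For $t=1,\dots,s$, it computes a scalar channel
\begin{equation}\label{eq:net}
h_i^t=\sum_{j_1,\dots,j_\ell=1}^n\Phi_t\big(H_i^{t-1},H_{j_1}^{t-1},\dots,H_{j_\ell}^{t-1}\big),
\qquad H_i^t=(H_i^{t-1},h_i^t).
\end{equation}
Its output is $F_i(X)=\psi(H_i^s)$. For $k=1$, the maps $\Phi_t$ may not depend on their first argument.

The network is \emph{smooth} if all $\Phi_t$ and $\psi$ are $C^\infty$ near the values they receive. It is \emph{holomorphic} if tokens and channels are complex and these maps are holomorphic near the values they receive.
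\end{definition}

Only sums are counted. All token-wise computation is absorbed into $\Phi_t$ and $\psi$, which may be arbitrarily complicated and may depend on $n$.

A softmax head with value dimension $w$ uses $w$ sums for its numerator and one for its denominator. Consider a Transformer without masks or positional encoding that has $L$ layers of $H$ heads and a smooth activation such as GELU. It is a smooth network of order two with $s=LH(w+1)$. With heads of order at most $k$, it has order $k$. Performers and stacked Deep Sets layers have order one.

\subsection{Power Sums and Sumformer}

For a monomial $\mu\ne1$ in the coordinates of a token, the \emph{multisymmetric power sum} is $p_\mu(X)=\sum_j\mu(x_j)$.

\begin{definition}[Sumformer \cite{sumformer}]
A \emph{Sumformer} is a function $F_i(X)=\psi(x_i,\Sigma)$ with $\Sigma=\sum_j\phi(x_j)$, where $\phi$ is vector-valued.
\end{definition}

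Every equivariant polynomial is a Sumformer in which $\Sigma$ consists of power sums and $\psi$ is a polynomial \cite{hutter,sumformer}. We need a version of this fact that remembers how the function was computed.

\section{Formal Sumformer}\label{sec:formal}

All networks in this section are smooth or holomorphic. We introduce a free variable $p_\mu$ of weight $\deg\mu$ for every monomial $\mu\neq 1$, and give the token coordinates weight one. There are finitely many monomials of each weight, so formal power series in these variables are well defined.

The \emph{formal sum} $\Sc_{x'}$ over a token variable $x'$ sends $1$ to $n$ and $\mu(x')$ to $p_\mu$. It is linear over all other variables and preserves weight.

\begin{definition}[Formal Sumformer]
Given a network, put $H^0(x)=x$ and
\begin{equation}\label{eq:formal}
h^t(x)=\Sc_{x'_1}\cdots\Sc_{x'_\ell}\,
\Phi_t\big(H^{t-1}(x),H^{t-1}(x'_1),\dots,H^{t-1}(x'_\ell)\big),
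\qquad H^t=(H^{t-1},h^t).
\end{equation}
Its \emph{formal Sumformer} is the series $\widehat F(x;p)=\psi(H^s(x))$. Each map is replaced here by its Taylor series at the value it receives for $X=0$.
\end{definition}

Substituting $p=p(X)$ turns each formal sum into the sum over the tokens. By induction on $t$, the Taylor series of $F_i$ at $X=0$ is therefore $\widehat F(x_i;p(X))$.

We now select a part of $\widehat F$. Fix positive integers $k,a,q$ with
\begin{equation}\label{eq:param}
d\ge aq+1,\qquad n\ge(k+1)(q+1).
\end{equation}
We keep $u$ and $q$ \emph{blocks} $y^{[1]},\dots,y^{[q]}$ of $a$ coordinates each. Any other coordinates are set to zero throughout. For $\beta\in[a]^q$, let $y^\beta=y^{[1]}_{\beta_1}\cdots y^{[q]}_{\beta_q}$. We abbreviate
\[
N=a^q,\qquad M=2^{q+1}a^{q/2},\qquad m=\lfloor n/(k+1)\rfloor,\qquad W=(k+1)q+k.
\]

\begin{definition}[Interaction Tensor]
Let $F$ be a network of any order. In $\widehat F$, put $p_{uy^\beta}=z_\beta$ for $\beta\in[a]^q$, and set all other $p_\mu$ to zero. Let $T^F_\beta(z)$ be the part of degree $k$ in $z$ of the coefficient of $y^\beta$. Write
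\[
T^F_\beta(z)=\sum_{\beta^1,\dots,\beta^k}T^F_{\beta,\beta^1,\dots,\beta^k}\,z_{\beta^1}\cdots z_{\beta^k},
\]
with coefficients symmetric in the last $k$ indices. They form the \emph{interaction tensor} $T^F$.
\end{definition}

We write $\|T\|$ for the Euclidean norm of the entries. A tensor is \emph{diagonal with modulus $\gamma$} if its entries have modulus $\gamma$ when all indices agree and vanish otherwise.

The first lemma says that the interaction tensor can be read off from the function.

\begin{lemma}[Probing]\label{lem:probe}
Let $F$ and $G$ be networks of any order. Let $E_W$ be the homogeneous part of degree $W$ in the Taylor series of $F_1-G_1$ at $0$. Then
\[
k!\,m^k\,\|T^F-T^G\|\le\sup_{X\in\D^{n\times d}}|E_W(X)|.
\]
\end{lemma}

\begin{proof}[Proof sketch]
We use $k+1$ groups of $m$ tokens, each obtained by rotating one token by roots of unity. The unwanted power sums cancel, and the tensor entries become Fourier coefficients.
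\end{proof}

The second lemma is the only place where the order is used.

\begin{lemma}[Few Generators]\label{lem:ideal}
If $F$ has order $k$ and $s$ sums, then all $N$ forms $T^F_\beta$ lie in one ideal of $\C[z]$ generated by at most $3ksM$ homogeneous polynomials of degrees between $1$ and $k$.
\end{lemma}

\begin{proof}[Proof sketch]
One sum couples at most $k$ tokens. A term that couples $k+1$ tokens must therefore multiply two partial results at some token. One of the two factors involves at most half of the blocks of that token, and there are at most $M$ such monomials. For each sum and each such monomial, $3k$ equations remove these products. Modulo the equations, no term of degree $k$ survives.
\end{proof}

The third lemma shows that such tensors are far from diagonal.

\begin{lemma}[Distance from the Diagonal]\label{lem:dist}
Suppose the forms $T_\beta$ of degree $k$ lie in an ideal generated by $R\le N/(2\cdot6^k)$ homogeneous polynomials of positive degree. If $\Delta$ is diagonal with modulus $\gamma$, then
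\[
\|T-\Delta\|^2\ge\frac{\gamma^2N}{2\cdot6^k}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
We draw $k$ Gaussian vectors one after another, each subject to a few linear constraints, so that $T$ vanishes on them. The diagonal tensor keeps a constant fraction of its norm on these vectors.
\end{proof}

Appendix~\ref{app:formal} contains the full proofs of the three lemmas.

\section{Separation of the orders}

We now state the main theorems. The first three give lower bounds under different notions of accuracy. The fourth shows where such bounds end.

\subsection{Exact Representation}\label{sec:exact}

\begin{theorem}[Order Hierarchy for Smooth Networks]\label{thm:exact}
Assume \eqref{eq:param}. If a smooth network of order $k$ with $s$ sums agrees with $\Att^{(k+1)}$ near $X=0$, then
\[
s\ge\frac{(a/4)^{q/2}}{6k}.
\]
In particular, $s\ge 2^q/(6k)$ for $q=\min\{\lfloor (d-1)/16\rfloor,\ \lfloor n/(k+1)\rfloor-1\}$, provided $q\geq1$.
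\end{theorem}

\begin{proof}
Expand the exponential over multi-indices $\alpha$. The numerator and denominator of $\Att^{(k+1)}$ have the formal series
\[
\sum_\alpha\frac{y^\alpha}{\alpha!}\,p_{uy^\alpha}^k
\qquad\text{and}\qquad
n^k+\sum_{\alpha\ne0}\frac{y^\alpha}{\alpha!}\,p_{y^\alpha}^k .
\]
After the substitution, they become $\sum_\beta y^\beta z_\beta^k$ and $n^k$. Hence
\begin{equation}\label{eq:headtensor}
T^{\Att}_\beta(z)=n^{-k}z_\beta^k.
\end{equation}
By Lemma~\ref{lem:probe}, the network has the same interaction tensor.

Suppose $3ksM<N$. Fewer than $N$ homogeneous polynomials of positive degree have a nonzero common zero in $\C^N$. By Lemma~\ref{lem:ideal}, all forms \eqref{eq:headtensor} then vanish at a nonzero point, which is impossible. Thus $s\ge N/(3kM)=(a/4)^{q/2}/(6k)$. The last claim is the case $a=16$.
\end{proof}

Softmax, GELU and $\tanh$ are real analytic. For networks built from such maps, agreement on any set of positive measure in the cube implies agreement near $0$, so the same bound applies.

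\subsection{Holomorphic Approximation}\label{sec:holo}

We first combine the three lemmas. Let $F$ have order $k$ and $s$ sums, and let $T^G$ be diagonal with modulus $\gamma n^{-k}$. Then
\begin{equation}\label{eq:gap}
s\le\frac{(a/4)^{q/2}}{12k\,6^k}
\quad\Longrightarrow\quad
\sup_{\D^{n\times d}}|E_W|\ge10^{-k}\gamma\sqrt{N/2}.
\end{equation}
Indeed, the hypothesis gives $3ksM\le N/(2\cdot 6^k)$, so the supremum is at least $k!(m/n)^k6^{-k/2}\gamma\sqrt{N/2}$. Since $m\ge2$, we have $m/n\ge 2/(3(k+1))$. It remains to use $k!\ge((k+1)/e)^k$ and $3e\sqrt6/2<10$.

For a constant error, we need a bounded target with $\gamma\sqrt N$ bounded below. A Rudin--Shapiro construction provides one. Let $a=16$, and let $U$ be an orthogonal $16\times16$ matrix with entries $\pm1/4$. Define
\[
\kappa(y)=e_1^\top U\operatorname{diag}(y^{[1]})\,U\cdots U\operatorname{diag}(y^{[q]})\,Ue_1,
\qquad
P_i(X)=\frac1{n^k}\sum_{J\in[n]^k}u_J\,\kappa(y_i\odot y_J).
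\]
On the polydisc, every matrix factor has norm at most one, so $|P_i|\le1$. The function $P$ is a single sum of order $k+1$, and each summand takes $O(kq)$ arithmetic operations.

\begin{theorem}[Order Hierarchy at Constant Error]\label{thm:holo}
Let $d\ge16q+1$ and $n\ge(k+1)(q+1)$. Every holomorphic network $F$ of order $k$ with at most $2^q/(12k\,6^k)$ sums satisfies
\[
\sup_{X\in\D^{n\times d}}\|F(X)-P(X)\|_\infty\ge10^{-k-1}.
\]
\end{theorem}

\begin{proof}
We have $\kappa(y)=\sum_\beta\kappa_\beta y^\beta$ with $\kappa_\beta=\pm4^{-q-1}$. Therefore
\[
\widehat P=n^{-k}\sum_\beta\kappa_\beta\,y^\beta\,p_{uy^\beta}^k .
\]
So \eqref{eq:gap} applies with $\gamma=4^{-q-1}$ and $\sqrt N=4^q$. It gives $\sup|E_W|\ge10^{-k}/(4\sqrt2)$. Cauchy's estimate for $\tau\mapsto(F_1-P_1)(\tau X)$ shows that $\sup|E_W|\le\sup|F_1-P_1|$.
\end{proof}

\subsubsection{Network size}

The formula for $\widehat P$ is itself a Sumformer with $16^q$ sums. For fixed $k$, the number of sums of order $k$ needed to approximate $P$ to error below $10^{-k-1}$ is thus $2^{\Theta(q)}$. Depth and all orders up to $k$ together can change only the constant in the exponent, while order $k+1$ needs one sum.

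\subsection{Transformers on Real Inputs}\label{sec:real}

A \emph{standard Transformer of order $k$} has affine input and output maps and $L$ blocks. Each block consists of multi-head softmax attention of order at most $k$ and a feed-forward map with one hidden layer, with residual connections.

We assume that the activation $\sigma$ is real on $\R$ and holomorphic on the strip $|\operatorname{Im}w|<1$, where $|\sigma(w)|=O(1+|w|)$. This holds for GELU, SiLU, softplus and $\tanh$. The Transformer is \emph{$B$-bounded} if its widths, numbers of heads and absolute weights are at most $B$.

\begin{theorem}[Order Hierarchy at Inverse-Polynomial Error]\label{thm:real}
Fix $k\ge2$, $L$, $\sigma$ and $c\ge1$. There are constants $n_0,d_0,C$ with the following property. If $d\ge d_0$ and $n_0\le n\le d^c$, then every $d^c$-bounded standard Transformer $F$ of order $k$ with $L$ blocks satisfies
\[
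\sup_{X\in[-1,1]^{n\times d}}\|F(X)-\Att^{(k+1)}(X)\|_\infty\ge d^{-C}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
We apply \eqref{eq:gap} with constant $q$. The difference of the two functions is holomorphic and polynomially bounded on a polydisc of inverse-polynomial radius. A large Taylor coefficient of constant degree then forces a visible error on a short real segment. The details are in Appendix~\ref{app:real}.
\end{proof}

Hence no fixed polynomial size allows pairwise attention of constant depth to simulate third-order attention to every inverse-polynomial accuracy.

\subsection{ReLU Sumformers Collapse the Hierarchy}\label{sec:relu}

The size of a ReLU network is its number of nonzero parameters, with skip connections allowed.

\begin{theorem}[Simulation by ReLU Sumformers]\label{thm:relu}
Let $f$ be equivariant on $[-1,1]^{n\times d}$, and let $b\geq1$ be an integer. Suppose that $|f_1(X)-f_1(X')|\le\varepsilon$ whenever $\|X-X'\|_\infty\le2^{-b}$. Suppose also that a ReLU network of size $S$, with no symmetry imposed, approximates $f_1$ within $\varepsilon$ on the points of the cube with coordinates in $2^{-b}\mathbb Z$.

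Then there is a Sumformer that approximates $f$ within $2\varepsilon$ on the whole cube and whose maps $\phi,\psi$ are ReLU networks of size $O(ndS)+\operatorname{poly}(n,d,b)$.
\end{theorem}

\begin{proof}[Proof sketch]
We round the tokens to $2nd+1$ shifted grids and encode each rounded sequence by integer power sums. For a majority of the grids, the rounding is computed exactly. The readout decodes every sequence, runs the given network on it, and takes the median. The details are in Appendix~\ref{app:relu}.
\end{proof}

ReLU networks can extract the bits of a grid point and evaluate Boolean circuits. For fixed $k$, the head $\Att^{(k+1)}$ therefore has ReLU Sumformers of size $\operatorname{poly}(n,d,\log(1/\varepsilon))$. The same is true for $P$, with complex numbers written as pairs of reals. So the exponential separation does not extend to ReLU networks, even when the feed-forward parameters are counted.

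\section{Conclusion}

For smooth equivariant networks, each order of interaction is exponentially stronger than the one below it, at every depth. For holomorphic networks this remains true at constant error, which answers the question of \cite{zb} about stacked layers. For ReLU approximation the gap is at most polynomial.

Our lower bounds have two limitations. First, they expand the network at a point where all tokens coincide. They therefore do not cover positional encodings or arbitrary finite-precision feed-forward maps, and they do not prove the Match3 conjecture of \cite{sht} in its original model. Second, Definition~\ref{def:net} stores one state per token. Architectures that store states on pairs and update them through triangles share two tokens between partial results, and our count of generators then exceeds $N$. Whether they obey a similar hierarchy remains open.

\appendix

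\section{Proofs of the results for the formal Sumformer}\label{app:formal}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
By \eqref{eq:param}, we have $m>q$. Let $\omega$ be a primitive $m$-th root of unity. Take vector variables $Y_0,\dots,Y_k\in\C^{aq}$ and scalar variables $\eta_1,\dots,\eta_k$, and put $\eta_0=0$. Let $X(\eta,Y)$ consist of the tokens
\[
(\omega^{-jq}\eta_g,\ \omega^jY_g),\qquad 0\le g\le k,\quad 0\le j<m,
\]
padded with zero tokens to length $n$. Its first token is $(0,Y_0)$. For a monomial $\mu=u^ry^\alpha\ne1$,
\[
p_\mu(X(\eta,Y))=\sum_{g=0}^k\eta_g^r\,Y_g^\alpha\sum_{j=0}^{m-1}\omega^{j(|\alpha|-rq)}.
\]

We compute modulo the monomial ideal generated by all $\eta_g^2$ and all products of two variables from the same block of the same $Y_g$, including squares. Then $p_\mu$ vanishes unless $r\le1$ and $y^\alpha$ has degree at most one in each block. In that case $|\alpha|\le q<m$.

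For $r=0$, the inner sum is zero because $0<|\alpha|<m$. For $r=1$, it is zero unless $|\alpha|=q$. The only remaining power sums are therefore
\[
z_\beta=p_{uy^\beta}=m\sum_{g=1}^k\eta_gY_g^\beta,\qquad\beta\in[a]^q.
\]
The Taylor series of $F_1(X(\eta,Y))$ is $\widehat F((0,Y_0);p(X(\eta,Y)))$. Hence its coefficient of the monomial
\[
Y_0^{\beta}\prod_{g=1}^k\eta_gY_g^{\beta^g}
\]
equals $k!\,m^k\,T^F_{\beta,\beta^1,\dots,\beta^k}$. The same holds for $G$.

These monomials are distinct and have degree $W$, and $X(\eta,Y)$ is linear. So the entries of $k!\,m^k(T^F-T^G)$ are distinct coefficients of the polynomial $E_W(X(\eta,Y))$. The substitution maps the unit torus into the closed unit polydisc. Parseval's identity on the torus gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
We first pass to a finite-dimensional algebra. Let $\mathcal R$ be the quotient of $\C[u,y]$ by $u^2$ and all products of two variables from the same block, including squares. A basis consists of the monomials with degree at most one in $u$ and in each block.

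Call a basis monomial \emph{low} if it involves at most $q/2$ blocks, and \emph{high} otherwise. The number of low monomials is
\[
2\sum_{j\le q/2}\binom qj a^j\le M.
\]
The high monomials span an ideal. Any two of them share a block, so their product is zero.

Let $\mathcal Z=\C[z]/(z)^{k+1}$. The substitution that defines the interaction tensor maps the formal series to $\mathcal R\otimes\mathcal Z$. Under it, the formal sum annihilates every monomial that is zero in $\mathcal R$. It thus becomes the $\mathcal Z$-linear map $\Sc:\mathcal R\otimes\mathcal Z\to\mathcal Z$ with
\[
\Sc(1)=n,\qquad \Sc(uy^\beta)=z_\beta,
\]
which is zero on the other basis monomials. The recursion \eqref{eq:formal} continues to hold in this algebra.

\emph{The generators.} A bar denotes the value at $z=0$. Write $\Sc'=\Sc_{x'_1}\cdots\Sc_{x'_\ell}$. Let $\partial_r$ be the derivative with respect to channel $r$ of the first argument. For $r<t$, define
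\begin{align*}
b_t&=\Sc'\,\Phi_t\big(\bar H^{t-1}(x),\bar H^{t-1}(x'_1),\dots,\bar H^{t-1}(x'_\ell)\big)-\bar h^t(x),\\
A_{tr}&=\Sc'\,(\partial_r\Phi_t)\big(\bar H^{t-1}(x),\bar H^{t-1}(x'_1),\dots,\bar H^{t-1}(x'_\ell)\big),
\end{align*}
where the first formula applies to every $t\in[s]$. Put $A_{tr}=0$ for $r\ge t$. Let $v$ be the row vector with entries $v_t=(\partial_t\psi)(\bar H^s(x))$, and let $c=v(I-A)^{-1}$. The inverse exists because $A$ is strictly lower triangular.

Setting $z=0$ in \eqref{eq:formal} shows that $\bar b_t=0$. Moreover, $z$ enters $b_t$ only through $\ell$ applications of $\Sc$. Hence $b_t$ has degree at most $\ell$ in $z$.

For each $t\in[s]$ and each low monomial $\mu$, consider three elements of $\mathcal Z$:
\begin{enumerate}
\item[(i)] the coefficient of $\mu$ in $b_t$;
\item[(ii)] the coefficient of $\mu$ in $c_t-\bar c_t$;
\item[(iii)] the element $\Sc(\mu b_t)$.
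\end{enumerate}
None has a constant term. Let $\mathfrak a\subset\C[z]$ be generated by their homogeneous parts of degrees $1,\dots,k$. There are at most $3ksM$ of these.

\emph{The network modulo $\mathfrak a$.} From now on we compute modulo $\mathfrak a$. By (i) and (ii), the elements $b_t$ and $c_t-\bar c_t$ contain only high monomials. Let $\mathcal I$ be the ideal generated by $b_1,\dots,b_s$. Then
\begin{equation}\label{eq:kill}
\mathcal I^2=0,\qquad (c_t-\bar c_t)\,b_t=0,\qquad \Sc(\mathcal I)=0.
\end{equation}
For the last identity, it suffices to check $\Sc(\mu b_t)=0$ for basis monomials $\mu$. For low $\mu$ this is (iii). For high $\mu$ we already have $\mu b_t=0$.

Let $\delta_t=h^t-\bar h^t$. We show by induction on $t$ that
\begin{equation}\label{eq:linear}
\delta_t=b_t+\sum_{r<t}A_{tr}\delta_r,
\end{equation}
and in particular that $\delta_t\in\mathcal I$. Expand $\Phi_t$ in \eqref{eq:formal} around the barred arguments. The expansion is finite, and its terms contain products of elements $\delta_r(x)$ and $\delta_r(x'_j)$ with $r<t$.

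By \eqref{eq:kill} and the induction hypothesis, $\Sc_{x'_j}$ annihilates every term with a factor $\delta_r(x'_j)$. Every term with two factors $\delta_r(x)\delta_{r'}(x)$ is zero. The remaining terms give $\bar h^t+b_t+\sum_{r<t}A_{tr}\delta_r$, which proves \eqref{eq:linear}.

In vector form, $\delta=(I-A)^{-1}b$. Expanding $\psi$ in the same way and using \eqref{eq:kill}, we obtain
\[
\psi(H^s)-\psi(\bar H^s)=v\delta=\sum_tc_tb_t=\sum_t\bar c_tb_t.
\]
If $k\ge2$, the right-hand side has degree at most $\ell=k-1$ in $z$. If $k=1$, then $b_t$ does not depend on $x$, so it vanishes by (i) with $\mu=1$. In both cases the part of degree $k$ of $\psi(H^s)$ is zero modulo the homogeneous ideal $\mathfrak a$. The truncation in $\mathcal Z$ does not affect degree $k$. Taking the coefficient of $y^\beta$ gives $T^F_\beta\in\mathfrak a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
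We view a tensor as a $k$-linear map $(\C^N)^k\to\C^N$ through its last $k$ indices. For a generator $f$ of degree $j$, let $\tilde f$ be its symmetric $j$-linear form. We construct random vectors $z^1,\dots,z^k$ such that
\begin{equation}\label{eq:constraints}
\tilde f(z^{g_1},\dots,z^{g_j})=0
\quad\text{for all generators $f$ and all } g_1<\dots<g_j.
\end{equation}

Suppose $z^1,\dots,z^{g-1}$ have been chosen. The constraints with largest index $g$ are linear in $z^g$, and there are at most $2^{k-1}R$ of them. Let $\Pi_g$ be the orthogonal projection onto their solution space. Put $z^g=\Pi_g\xi^g$, where $\xi^g$ is a fresh standard complex Gaussian vector.

By \eqref{eq:constraints}, each $f(\sum_g\eta_gz^g)$ is zero modulo $(\eta_1^2,\dots,\eta_k^2)$. The same then holds for each $T_\beta$. Taking the coefficient of $\eta_1\cdots\eta_k$ gives $T(z^1,\dots,z^k)=0$.

For any matrix $Q$ determined by $z^1,\dots,z^{g-1}$, the conditional expectation of $\|Qz^g\|^2$ is $\|Q\Pi_g\|^2\le\|Q\|^2$. We apply this to $T-\Delta$ for $g=k,k-1,\dots,1$ and find
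\begin{equation}\label{eq:energy}
\|T-\Delta\|^2\ge\mathbb E\,\|(T-\Delta)(z^1,\dots,z^k)\|^2
=\gamma^2\,\mathbb E\sum_\beta\prod_{g=1}^k|z^g_\beta|^2.
\end{equation}

Let $\Gamma_g$ be the set of $\beta$ with $|z^1_\beta|^2,\dots,|z^g_\beta|^2\ge1/2$, so that $|\Gamma_0|=N$. The trace of $I-\Pi_g$ is at most $2^{k-1}R$. Hence at most $2^kR$ diagonal entries of $\Pi_g$ are smaller than $1/2$. For every other $\beta$, the coordinate $z^g_\beta$ is conditionally a complex Gaussian with variance at least $1/2$. It therefore satisfies $|z_\beta^g|^2\ge1/2$ with conditional probability at least $1/e$. Thus
\[
\mathbb E|\Gamma_g|\ge e^{-1}\big(\mathbb E|\Gamma_{g-1}|-2^kR\big).
\]
Iterating and using $2^kR\le 3^{-k}N/2$, we get $\mathbb E|\Gamma_k|\ge e^{-k}N-2^kR\ge e^{-k}N/2$. Each index in $\Gamma_k$ contributes at least $2^{-k}$ to the sum in \eqref{eq:energy}. The claim follows from $2e<6$.
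\end{proof}

\section{Proof of the separation on real inputs}\label{app:real}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
All constants depend only on $k,L,\sigma$ and $c$. Fix an integer $q>4c$. Put $a=\lfloor(d-1)/q\rfloor$ and $n_0=(k+1)(q+1)$. Then $W$ is a constant. Let $E=F_1-\Att_1^{(k+1)}$.

\emph{A large Taylor coefficient.} The Transformer has $s\le2Ld^{2c}$ sums. Since $q/2>2c$, the hypothesis of \eqref{eq:gap} holds for large $d$. By \eqref{eq:headtensor}, we may take $\gamma=1$. So $\sup|E_W|\ge10^{-k-1}$ on the unit polydisc.

By polarization, the symmetric $W$-linear form of $E_W$ is bounded on the real cube by $e^W$ times the maximum of $|E_W|$ there. Splitting each of its arguments into real and imaginary parts costs a factor $2^W$. Hence there is $X^*\in[-1,1]^{n\times d}$ with
\[
|E_W(X^*)|\ge\lambda:=10^{-k-1}(2e)^{-W}.
\]

\emph{A holomorphic extension.} At $X=0$, all tokens have the same real state in each layer, and all attention weights are uniform. By induction over the blocks, all states, scores, values and pre-activations are bounded by $d^{O(1)}$. We call these the base values.

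Suppose the complex inputs of a block are within $\zeta\le1$ of their base values. Then its scores and values change by at most $\zeta'=d^{O(1)}\zeta$. Within one head, all scores have the same base value, which cancels from the softmax. After this cancellation, and if $\zeta'\le1/4$, each exponential is within $2\zeta'$ of $1$. Their average is then within $1/2$ of $1$. So the head is holomorphic and changes by at most $d^{O(1)}\zeta$.

By Cauchy's estimate, $|\sigma'|\le d^{O(1)}$ within distance $1/2$ of each base pre-activation. The whole block is therefore holomorphic and changes by at most $d^{O(1)}\zeta$, provided $\zeta$ is a sufficiently small inverse power of $d$. The same argument applies to the target head. Since $L$ is constant, there is a constant $C_1$ such that $E$ is holomorphic and bounded by $d^{C_1}$ on the polydisc of radius $\rho=d^{-C_1}$.

\emph{A real segment.} Let $0<\eta\le\rho/2$. On $[-\eta,\eta]$, the function $\tau\mapsto E(\tau X^*)$ differs from its Taylor polynomial of degree $W$ by at most $2d^{C_1}(\eta/\rho)^{W+1}$. The leading coefficient of this polynomial is $E_W(X^*)$. By Chebyshev's bound for monic polynomials, its maximum modulus on $[-\eta,\eta]$ is at least $2^{1-W}\lambda\eta^W$.

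Choose $\eta=d^{-C_2}$ with $C_2=C_1(W+2)+1$. The remainder is then at most $2\eta^W/d$. For large $d$, it follows that $|E|\ge2^{-W}\lambda d^{-C_2W}\ge d^{-C_2W-1}$ at some point of the cube.
\end{proof}

\section{Proof of the simulation by ReLU Sumformers}\label{app:relu}

The construction combines the rounding and the power sums from the two proofs in \cite{sumformer}. Recovering a set from a polynomial is familiar from set reconciliation \cite{mtz}. Shifted grids go back to Kolmogorov's superposition theorem, and a median of shifted approximations is used in \cite{lsyz}.

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Let $K=2nd+1$. For $\theta\in\{0,\dots,K-1\}$ and $\tau\in[-1,1]$, put $w_\theta(\tau)=2^b(\tau+1)+\theta/K$. The rounded value $2^{-b}\lfloor w_\theta(\tau)\rfloor-1$ is a grid point of $[-1,1]$ within $2^{-b}$ of $\tau$.

Call $\tau$ \emph{safe} for $\theta$ if the fractional part of $w_\theta(\tau)$ is less than $1-1/K$. Every $\tau$ is unsafe for exactly one $\theta$. Call $\theta$ \emph{good} for $X$ if all $nd$ coordinates of $X$ are safe. At least $nd+1$ shifts are good.

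Suppose $w\in[0,2^{j+1})$ has fractional part less than $1-1/K$. Then its binary digit of weight $2^j$ is
\[
\operatorname{ReLU}\big(K(w-2^j)+1\big)-\operatorname{ReLU}\big(K(w-2^j)\big).
\]
We subtract $2^j$ times this digit and repeat. In this way, a network of size polynomial in $b$ extracts the $b+2$ bits of $\lfloor w_\theta(\tau)\rfloor$ for every safe $\tau$. The same procedure extracts the bits of any nonnegative integer of known bit length.

Concatenating the bits of the $d$ coordinates gives an integer code $c_\theta(x)<2^{d(b+2)}$. Its first $n-1$ powers have Boolean circuits of polynomial size, and ReLU units evaluate Boolean gates exactly on inputs in $\{0,1\}$. Hence there is a ReLU network $\phi_\theta$ of polynomial size with
\[
\phi_\theta(x)=\big(c_\theta(x),c_\theta(x)^2,\dots,c_\theta(x)^{n-1}\big)
\]
whenever all coordinates of $x$ are safe. Let $\phi=(\phi_0,\dots,\phi_{K-1})$, and split $\Sigma$ accordingly.

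For each $\theta$, the readout $\psi(x_i,\Sigma)$ computes $\Sigma_\theta-\phi_\theta(x_i)$. If $\theta$ is good, this vector lists the first $n-1$ power sums of the codes of the other $n-1$ tokens. Newton's identities give the monic polynomial with these codes as roots. Factoring it recovers them with multiplicities in polynomial time \cite{lll}. A ReLU network of polynomial size therefore outputs the rounded $x_i$, followed by the other rounded tokens in the order of their codes.

We feed this sequence to a copy of the given network. If $\theta$ is good, the sequence is within $2^{-b}$ of a permutation of $X$ that starts with $x_i$. By equivariance and the two hypotheses, the result is within $2\varepsilon$ of $f_i(X)$.

Finally, $\psi$ returns the median of the $K$ results, using a sorting network of minimum and maximum gates. More than half of the results lie within $2\varepsilon$ of $f_i(X)$, so the median does too. The construction uses $K$ copies of the given network and $\operatorname{poly}(n,d,b)$ further parameters.
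\end{proof}

\end{document}
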